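# Stationary Attacks against Contextual Bandits: A Tight Threshold on the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon, Efroni, Caramanis and Mannor (2022a) studied a contextual bandit with $S$ contexts and $A$ actions that is shared by $L$ users, an $\alpha$-fraction of whom are adversarial. They showed that, for every polynomial $L$, learning an $\epsilon$-optimal policy takes essentially $\min(S,A)\,\alpha^2/\epsilon^2$ interactions per user or more. We ask how far this can be improved when the adversarial users are *stationary*: each follows its own preference table, and the tables are chosen jointly and maliciously. With a large enough polynomial population, the factor $\min(S,A)$ then disappears and the answer is $\tilde\Theta(\alpha^2/\epsilon^2)$. Our main result locates the population at which the factor disappears. Let $\alpha$ be fixed, let $\epsilon$ be a small inverse polylogarithm, and let $S$ and $A$ be polynomially related. Then polylogarithmically many interactions per user suffice if and only if $L=\tilde\Omega(SA^{3/2}+A^2)$. The lower bound holds for all adaptive algorithms, regardless of running time.

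## 1 Introduction

A recommender that pools feedback can learn much more than any one user tells it. Kwon et al. (2022a) showed that an adversarial minority removes a large part of this advantage. Their model covers two kinds of outliers: users whose tastes differ from the majority's, and users who fabricate their feedback. Their lower bound uses the second kind, with each attacker reading rewards from a tape whose entries are carefully correlated. It leaves open whether outliers of the first kind are equally harmful.

**Problem Setup.** There are $L$ users, and all but $\alpha L$ of them share one contextual bandit. Every other user has arbitrary reward distributions that do not change over time. These users may all differ from one another, and we assume no separation or low-rank structure.

**Goal of the Paper.** We want to know how many users are needed before the number of interactions with each one stops growing polynomially in $S$ and $A$.

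**Main Results.**

- **Removing the Barrier:** With $\tilde O(SA^2\alpha^2/\epsilon^4)$ users, $\tilde O(\alpha^2/\epsilon^2)$ interactions per user suffice (Theorem 3.1). This budget is optimal. Algorithms that explore without looking at rewards, including that of Kwon et al., still pay the factor $\min(S,A)$ (Proposition 4.3).
- **Fundamental Limits:** An algorithm with $N\ll\min(S,A)^{1/3}$ interactions per user needs $\tilde\Omega(SA^{3/2}/N^5+A^2/N^6)$ users (Theorem 4.1).
- **Matching Algorithm:** With $SA^{3/2}+A^2$ users, a budget polynomial in $1/\epsilon$ and $\log(SA)$ suffices (Theorem 5.1).

In the regime described in the abstract, the picture is as follows.

| Adversarial users | Users needed for a polylogarithmic budget |
|---|---|
| None | $\tilde\Theta(SA)$ |
| Stationary (this paper) | $\tilde\Theta(SA^{3/2}+A^2)$ |
| Unrestricted (Kwon et al., 2022a) | Super-polynomial |

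### 1.1 Comparison to Previous Work

**Adversarial Users.** The closest work is Kwon et al. (2022a), whose upper bound is $\tilde O(\min(S,A)\,\alpha/\epsilon^2)$. Later work on linear bandits (Mitra et al., 2022) and reinforcement learning (Chen et al., 2022; Maity and Mitra, 2026) also lets bad agents report anything. We know of no earlier result that removes the factor $\min(S,A)$ for arbitrary stationary outliers, or that bounds the population needed to do so.

**Latent Bandits and Crowdsourcing.** A stationary population is a mixture of bandits. Kwon et al. (2022b) learn such mixtures from reward correlations, at a cost exponential in the smaller of the number of components and the episode length. Here there may be $\alpha L+1$ components, and the learner cannot choose contexts. Steinhardt et al. (2016) and Meister and Valiant (2018) obtain per-rater workloads that do not grow with the number of items. They use some trusted ratings and have no exploration among actions.

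**Planted Structures.** Rácz and Schiffer (2020) show that finding a planted $k$-clique among $n$ vertices takes $\tilde\Theta(n^2/k^2+n)$ edge queries. They find a seed in a subsample and then extend it, and we borrow this plan. With $n=SA$ and $k=S$, their bound would suggest a threshold of $A^2+SA$. Our $A^2$ term has the same origin as theirs. The term $SA^{3/2}$ comes from decoys and from the random arrival of contexts.

**Other Related Work.** Removing data until no direction has large variance is the filtering principle of Diakonikolas et al. (2019). Building priors with equal moments by duality goes back at least to Lepski et al. (1999). Hiding the size of a support behind equal moments is the idea of Raskhodnikova et al. (2009).

## 2 Preliminaries

Let $A\ge2$ and $0<\epsilon<\alpha<1/2$. The interaction model is as follows.

1. An adversary, who knows the instance and the algorithm, picks at most $\alpha L$ users. It gives each such user $u$ arbitrary reward distributions $\mathcal R_u(s,a)$. The other users are *good* and share the same distributions. All rewards lie in $[-1,1]$.
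2. There are $N$ rounds. In each round every user arrives once, in a fixed order.
3. An arriving user $u$ has a fresh context $s\sim\nu$. The learner sees $(u,s)$, picks an action $a$, and receives a fresh sample of $\mathcal R_u(s,a)$, whose mean is $\mu_u(s,a)$.

The learner knows $\alpha$ but not $\nu$. The hard instances of Kwon et al. (2022a) also have bounded rewards and uncorrupted contexts, so stationarity is the only one of these restrictions that their attack violates.

**Definition 2.1.** An algorithm is *PAC* if, in every such system, it returns with probability at least $2/3$ a possibly randomized policy that is $\epsilon$-optimal for the good users. Let $N^*$ be the least $N$ for which a PAC algorithm exists.

**Notation.** Let $m=\lceil C_0\log(SAL/\epsilon)\rceil$ for a large absolute constant $C_0$. The letter $c$ denotes a sufficiently small absolute constant. An *entry* is a pair $x=(s,a)$. A *partial policy* is a set $\pi$ of entries with distinct contexts, and a deterministic policy is one that covers every context. Put
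$$V_u(\pi)=\sum_{(s,a)\in\pi}\nu(s)\mu_u(s,a),$$
and write $V(\pi)$ for the value for good users. For a set $U$ of users, $\mathbb E_U$ is the average over $u\in U$, and $\mathrm{Var}_U(\pi)$ is the variance of $V_u(\pi)$ over $U$.

We use two standard tail bounds. If $X_t\in[0,B]$ is an adapted sequence with conditional means $\bar X_t$, then
$$\mathbb P\Big(\sum_t X_t\ge z\ \text{ and }\ \sum_t\bar X_t\le z/6\Big)\le2^{-z/B},\tag{1}$$
because $\exp\big(\sum_t(X_t-(e-1)\bar X_t)/B\big)$ is a supermartingale. If $Z_1,\dots,Z_n$ are independent with $|Z_i|\le B$ and $\mathbb E|Z_i|\le1$, then for $\eta\le1$ Bernstein's inequality gives
$$\mathbb P\Big(\Big|\frac1n\sum_i(Z_i-\mathbb EZ_i)\Big|>\eta\Big)\le2e^{-n\eta^2/(4B)}.\tag{2}$$

## 3 Warm Up: Search and Audit

**Theorem 3.1.** *If $L\ge SA^2m\,\alpha^2/\epsilon^4$, then $N^*=O(m^2\alpha^2/\epsilon^2)$.*

Outliers can bias the average value of a policy only by making that value vary across users. For stationary users this variance is visible in a *probe*, by which we mean two consecutive arrivals of the same user. We therefore search for a policy with large variance, play it with everyone, and remove the users who disagree about it. A long audit is needed only when many users deviate slightly, so the length of each audit can be charged to the number of users it removes.

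**Algorithm 1 (Search and Audit, with parameter $\tau$).**

1. Set $U=[L]$. Data from users outside $U$ is always ignored.
2. Obtain a partial policy $\pi$ from a subroutine $\mathrm{Search}(U)$.
3. For $n=1,\dots,n_0:=\lceil64\alpha m/\tau\rceil$:
   - Play $\pi$ for one more round, counting the reward as $0$ where $\pi$ is undefined.
   - Let $D_n\subseteq U$ contain the users whose average over these $n$ rounds is more than $2\sqrt{2m/n}$ from the median of the averages.
   - If $|D_n|\ge n\tau L/(256m^2)$, remove $D_n$ from $U$ and go to step 2.
4. Play uniform actions, and return the policy with the best estimate of $\mathbb E_UV_u(\pi)$.

**Lemma 3.2.** *Let $\tau_0=\epsilon^2/(32\alpha)$ and $\epsilon^{100}\le\tau\le\tau_0$. Suppose that, whenever some policy has $\mathrm{Var}_U\ge\tau_0$, Search returns with high probability a partial policy with $\mathrm{Var}_U\ge\tau$. Then Algorithm 1 is PAC. It makes $O(\alpha m^2/\tau)$ calls to Search and spends $O\big(\alpha m^2/\tau+SAm/(\epsilon^2L)\big)$ rounds outside them.*

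Theorem 3.1 follows by estimating the variance of every policy from uniform probes. Both proofs are in Appendix A.

## 4 Lower Bound

The warm-up uses many more than the $SA$ users that suffice without adversaries. Part of this excess is unavoidable.

**Theorem 4.1.** *Let $\epsilon\le c\alpha/m^8$. Every PAC algorithm with $N\le c\min(S,A)^{1/3}/m^2$ rounds needs*
$$L\ \ge\ \frac{c}{m^8}\left(\frac{SA^{3/2}}{N^5}+\frac{A^2}{N^6}\right).$$
*This holds even if $\nu$ is known to be uniform and all rewards are $\pm1$.*

### 4.1 Hiding the Good Users behind Equal Moments

A stationary attacker cannot choose its reward sequence. The coalition can, however, choose how preferences are distributed among its members.

**Lemma 4.2.** *Let $b,\beta\in(0,1)$, $\delta=b/(16m^4)$ and $\Delta=\beta/(128m^8)$.*

*(a) There are laws $\mathcal D_0,\mathcal D_1$ on $[0,1]$ with the same first $m$ moments such that $\mathcal D_0(\{0\})\ge1-b$ and $\mathcal D_1(\{\delta\})\ge1-b$.*

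*(b) Let $\omega$ be the uniform law of $(\lambda,\xi)$ on $[-1,1]^2$. There is a law $\omega'$ on $[-1,1]^2$ such that every polynomial $f$ of total degree at most $m$ satisfies*
$$(1-\beta)f(0,0)+\beta\,\mathbb E_\omega f(\lambda,\lambda\xi)=(1-\beta)f(0,\Delta)+\beta\,\mathbb E_{\omega'}f(\lambda,\lambda\xi).$$

A first consequence is that the budget in Theorem 3.1 is optimal, and that reaching it requires adapting to rewards.

**Proposition 4.3.** *Let $\epsilon\le c\alpha/m^9$. Then $N^*=\Omega(\alpha^2/(\epsilon^2m^{16}))$. A PAC algorithm whose actions do not depend on observed rewards needs $\Omega(\min(S,A)\,\alpha^2/(\epsilon^2m^{17}))$ rounds.*

### 4.2 The $SA^{3/2}+A^2$ Lower Bound

The attackers' rewards on the hidden good entries are correlated, which gives these entries away. We therefore add many decoy clusters with the same correlations, each confined to a small fraction of the contexts.

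Apply Lemma 4.2 with $b=1/(100N^2)$ and $\beta=\alpha/20$. Let $K$ be the largest even integer at most $\delta A/5$. We define a *null* system and a *planted* system, both with uniform contexts and $\pm1$ rewards.

1. Each entry $x$ gets an independent uniform *label* $\ell(x)\in[K]$. The *cell* $(s,j)$ consists of the entries with context $s$ and label $j$.
2. Each cell draws $q_{s,j}\sim\mathcal D_0$ independently. In the planted system, the cells $(s,1)$ use $\mathcal D_1$ instead.
3. Each entry of cell $(s,j)$ is *linked* independently with probability $q_{s,j}$. *Cluster* $j$ is the set of linked entries with label $j$. Every unlinked entry is a cluster by itself.
4. Each user is adversarial independently with probability $\beta$. An adversarial user draws $\lambda$, and $\xi_C$ for each cluster $C$, independently and uniformly from $[-1,1]$. Its mean reward on $C$ is $\lambda\xi_C$. In the planted system, the pair $(\lambda,\xi_1)$ is drawn from $\omega'$ instead.
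5. Good users have mean reward $0$ everywhere, except that in the planted system they have mean $\Delta$ on cluster 1.

The following rough count ignores powers of $N$ and $m$, so that $K\approx A$. Each user gives the learner one test of whether two entries share a label. A test succeeds with probability about $1/K$, so about $F=L/K^2$ entries of each label are uncovered. Uncovering even one entry of label 1 needs $L\gtrsim K^2$.

By Lemma 4.2(a), cluster 1 looks like a decoy until more than $m$ entries of a single cell $(s,1)$ are uncovered. To uncover one by using a known entry, three things must happen together:

- Context $s$ must arrive, which has probability $1/S$.
- The user's other context must contain a known entry of label 1, which has probability $F/S$.
- The action tried in $s$ must have label 1, which has probability $1/K$.

This requires $LF/(S^2K)\gtrsim1$, that is, $L\gtrsim SK^{3/2}$. The full proof is in Appendix B.3.

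## 5 Main Algorithm

The count above suggests a strategy. First uncover a $1/\sqrt A$ fraction of every cluster. Then test each cluster on its own $1/\sqrt A$ fraction of the contexts. We now carry this out for arbitrary preference tables.

Set $\gamma=\tau_0/32$ and $\eta=\gamma^3/6400$. By duplicating actions and splitting contexts (Appendix C.1), we may assume that
$$A=Q^2\ \text{ for an integer }Q,\qquad S\ge Qm/\eta^3,\qquad\nu(s)\le4/S\ \text{ for all }s.\tag{3}$$
Put $k=\lfloor\gamma S/(2Q)\rfloor$. For $x=(s,a)$, define
$$\phi_u(x)=\tfrac S4\,\nu(s)\mu_u(x)\in[-1,1],\qquad v_x=\big(\phi_u(x)-\mathbb E_U\phi_u(x)\big)_{u\in U}.$$
We use the inner product $\langle v,v'\rangle=\mathbb E_U[v(u)v'(u)]$, so $\|v_x\|\le1$. For a set $X$ of entries, $v_X$ is the average of $v_x$ over $X$. Every partial policy satisfies
$$\mathrm{Var}_U(\pi)=16\,\Big\|\frac1S\sum_{x\in\pi}v_x\Big\|^2.\tag{4}$$

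Each step below uses fresh probes and computes its estimates to accuracy $\eta$.

**Algorithm 2 (Search).**

1. *Seed.* Select $Q$ actions at random in each context, independently, and let $R$ be the resulting set of entries. Probe with both actions uniform among those selected. Compute estimates $\hat C(X,Y)$ of $\langle v_X,v_Y\rangle$ for all $X,Y\subseteq R$ with $\eta k\le|X|\le k=|Y|$.

   A *seed* is a partial policy $T\subseteq R$ of size $k$ such that $\hat C(X,T)\ge\gamma/3$ for all $X\subseteq T$ with $|X|\ge\eta k$. Scan all seeds, adding $T$ to a family $\mathcal F$ if $\hat C(T',T)\le\gamma^2/200$ for every $T'$ already in $\mathcal F$. If there are no seeds, return any policy.

2. *Prune.* With probes of the same kind, estimate $\langle v_x,v_T\rangle$ for all $x\in T\in\mathcal F$. Let $\tilde T\subseteq T$ contain the entries whose estimate is at least $\gamma/5$.

3. *Screen.* Give every context and every pruned seed an independent uniform color in $[Q]$. In each probe, play a uniform action in the first context $s$. In the second context, choose uniformly among the actions prescribed there by pruned seeds with the color of $s$, or arbitrarily if there are none.

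   Estimate $\langle v_{(s,a)},v_{\tilde T}\rangle$ whenever $s$ and $\tilde T$ have the same color. Using these estimates, select the $\tilde T$ that maximizes
   $$\frac QS\sum_{s\text{ with the color of }\tilde T}\ \max_a\,\langle v_{(s,a)},v_{\tilde T}\rangle_+ .$$

4. *Extend.* Probe with a uniform first action, and with the action of $\tilde T$ in the second context when it has one. Estimate $\langle v_x,v_{\tilde T}\rangle$ for all $x$. Return the partial policy that takes, in each context, the action with the largest estimate if that estimate is positive.

**Theorem 5.1.** *Algorithm 1, run with this Search and $\tau=\gamma^6/40000$, is PAC and gives*
$$N^*\le\Big(\frac m\epsilon\Big)^{O(1)}\Big(1+\frac{SA^{3/2}+A^2}{L}\Big).$$

The proof is in Appendix C. Together with Theorem 4.1, it determines the threshold.

**Corollary 5.2.** *Fix $\alpha\in(0,1/2)$ and $\sigma,\rho>0$. Let $A\to\infty$ with $S=A^{\sigma+o(1)}$, $L=A^{\rho+o(1)}$ and $A^{-o(1)}\le\epsilon\le\log^{-9}A$. Then*
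$$N^*=A^{o(1)}\quad\text{if and only if}\quad\rho\ge\max(\sigma+3/2,\ 2).$$
*If $1/\epsilon$ is polylogarithmic in $A$, then $N^*$ is polylogarithmic if and only if $L=\tilde\Omega(SA^{3/2}+A^2)$.*

*Proof.* Here $m=O(\log A)$. With $M=(SA^{3/2}+A^2)/L$, the two theorems give
$$\tilde\Omega\big(\min(S^{1/3},A^{1/3},M^{1/6})\big)\le N^*\le(m/\epsilon)^{O(1)}(1+M).\qquad\square$$

### 5.1 Discussion

**Below the Threshold:** Our bounds locate the threshold but do not match below it. For $S=A$, $L=\tilde\Theta(SA)$ and $\epsilon=\log^{-9}A$, they place $N^*$ between $\tilde\Omega(A^{1/10})$ and $\tilde O(A^{1/2})$. The unrestricted adversary forces about $A$.

**Dependence on $\epsilon$:** The polynomial in Theorem 5.1 has large degree. We obtain the optimal budget $\tilde O(\alpha^2/\epsilon^2)$ for all $\epsilon$ only with the larger population of Theorem 3.1. Like the proof of Kwon et al., our lower bounds need $\epsilon\le\alpha/\mathrm{polylog}$.

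**Computation:** Both search routines are exhaustive. Our upper bounds concern sample complexity only.

## 6 Future Work

The exact trade-off between $L$ and $N$ below the threshold remains open. So does the question of whether a polynomial-time algorithm can reach the threshold. It is also natural to ask how often attackers must change their preferences to restore the factor $\min(S,A)$.

## Appendix A. Deferred Proofs for Section 3

In Appendices A and C we use $\mathrm{poly}(S,A,L,m/\epsilon)$ concentration statements, each failing with probability $O(2^{-m})$. For large $C_0$ they all hold with probability $0.99$, and we assume that they do. This is the meaning of "with high probability". An algorithm that exceeds its budget is stopped. Samples are always collected in whole rounds, so every user in $U$ contributes equally.

### A.1 Proof of Lemma 3.2

**Who is removed.** Consider an audit of $\pi$. Put $d_u=V_u(\pi)-V(\pi)$ and $w_n=\sqrt{2m/n}$. By Hoeffding's inequality, each user's average is within $w_n$ of $V_u(\pi)$. Inductively, $U$ contains all good users, so they form a strict majority and the median is within $w_n$ of $V(\pi)$.

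Hence $D_n$ contains no good user, and it contains every $u\in U$ with $|d_u|>4w_n$. In particular $|U|\ge L/2$, and at most an $\alpha$-fraction of $U$ is adversarial.

**Number of rounds.** An audit that removes users after $n$ rounds removes at least $n\tau L/(256m^2)$ of them. These audits therefore last at most $256\alpha m^2/\tau$ rounds in total. The last audit lasts $n_0$ rounds. Each call to Search is followed by at least one audit round, which bounds the number of calls.

**The last audit.** Put $y_n=16w_n^2=32m/n$. In the last audit, for every $n\le n_0$, the fraction of $U$ with $d_u^2>y_n$ is at most $n\tau/(128m^2)$. Also $d_u^2\le4\le y_1$, and $d_u=0$ for good users. Integrating the tail gives
$$\mathrm{Var}_U(\pi)\le\mathbb E_Ud_u^2\le\alpha y_{n_0}+\sum_{n=2}^{n_0}(y_{n-1}-y_n)\frac{n\tau}{128m^2}\le\frac\tau2+\frac{\tau(1+\ln n_0)}{4m}<\tau.$$
By the assumption on Search, every policy now has $\mathrm{Var}_U<\tau_0$.

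**The output.** For any policy $\pi$, Cauchy–Schwarz gives
$$(\mathbb E_Ud_u)^2\le\alpha\,\mathbb E_Ud_u^2=\alpha\big(\mathrm{Var}_U(\pi)+(\mathbb E_Ud_u)^2\big).$$
Thus $|\mathbb E_Ud_u|\le\sqrt{2\alpha\tau_0}=\epsilon/4$.

If user $u$ plays entry $x$ under a uniform action and receives reward $r$, then $Ar\mathbf 1[x\in\pi]$ has mean $V_u(\pi)$. By (2) and a union bound over $A^S$ policies, $O(SAm/\epsilon^2)$ arrivals estimate every $\mathbb E_UV_u(\pi)$ within $\epsilon/4$. All estimates are then within $\epsilon/2$ of $V(\pi)$, so their maximizer is $\epsilon$-optimal. $\square$

### A.2 Proof of Theorem 3.1

Probe with two independent uniform actions, obtaining entries $x,y$ and rewards $r,r'$. For user $u$, the statistic $A^2rr'\mathbf 1[x,y\in\pi]$ has mean $V_u(\pi)^2$, and it satisfies the hypotheses of (2) with $B=A^2$.

Hence $O(SA^2m/\tau_0^2)=O(L)$ probes estimate $\mathbb E_UV_u(\pi)^2$ and $\mathbb E_UV_u(\pi)$ within $\tau_0/16$ for all policies. This determines every variance within $\tau_0/4$. Let Search return the policy with the largest estimated variance. It takes $O(1)$ rounds and satisfies the hypothesis of Lemma 3.2 with $\tau=\tau_0/2$. $\square$

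## Appendix B. Deferred Proofs for Section 4

### B.1 Proof of Lemma 4.2

Markov's inequality for polynomials states that $\|p'\|_\infty\le(2m^2/|I|)\|p\|_\infty$ on an interval $I$ when $\deg p\le m$. So $|p|\ge\|p\|_\infty/2$ on at least a $1/(4m^2)$ fraction of $I$. Under the uniform law on $I$, this gives
$$\|p\|_\infty\le8m^2\,\mathbb E|p|.\tag{5}$$

**(b)** Write $f(\lambda,t)=\sum f_{ij}\lambda^it^j$ and put $g(\lambda,\xi)=f(\lambda,\lambda\xi)$. Then $g$ determines $f$ and has degree at most $m$ in each variable. Its coefficient of $\lambda^d\xi^d$ is $f_{0d}$.

Applying Markov's inequality $d$ times in each variable on $[-1,1]^2$ gives $|f_{0d}|\le m^{4d}\|g\|_\infty$. Applying (5) in each variable gives $\|g\|_\infty\le64m^4\,\mathbb E_\omega|g|$. The linear functional $\Phi(g)=f(0,\Delta)-f(0,0)$ therefore satisfies
$$|\Phi(g)|\le\sum_{d\ge1}(m^4\Delta)^d\|g\|_\infty\le128m^8\Delta\,\mathbb E_\omega|g|=\beta\,\mathbb E_\omega|g|.$$
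By the Hahn–Banach theorem, $\Phi(g)=\beta\,\mathbb E_\omega[gh]$ for some $h$ with $|h|\le1$. Taking $g=1$ shows that $\mathbb E_\omega h=0$. Let $\omega'$ have density $1-(1-\beta)h$ with respect to $\omega$. It is a probability law, and
$$\beta\,\mathbb E_{\omega'}g=\beta\,\mathbb E_\omega g-(1-\beta)\Phi(g),$$
which is the required identity.

**(a)** Let $\upsilon$ be uniform on $[0,1]$. For $\deg p\le m$,
$$|p(\delta)-p(0)|\le2m^2\delta\|p\|_\infty\le b\,\mathbb E_\upsilon|p|.$$
The same argument gives a law $\upsilon'$ with $(1-b)p(0)+b\,\mathbb E_\upsilon p=(1-b)p(\delta)+b\,\mathbb E_{\upsilon'}p$. The two sides define $\mathcal D_0$ and $\mathcal D_1$. $\square$

### B.2 Proof of Proposition 4.3

We follow the hidden-policy argument of Kwon et al. (2022a), with stationary users in place of their reward tapes.

Let $\beta=\alpha/20$ and $n=\lfloor(\Delta/(4\epsilon))^2\rfloor$, so $n\ge m^2$. Each user is adversarial independently with probability $\beta$, so at most $\alpha L$ users are adversarial with probability at least $0.95$. Put $\theta_u=\Delta$ for good users. For each other user, put $\theta_u=\lambda\xi$ with an independent $(\lambda,\xi)\sim\omega'$. By Lemma 4.2(b), the odd moments of $\theta_u$ of order at most $m$ vanish.

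Draw a uniform deterministic policy $\pi^*$. In system $(\pm)$, contexts are uniform and rewards lie in $\{-1,1\}$. User $u$ has mean $\pm\theta_u/\sqrt n$ on $\pi^*$ and mean $0$ elsewhere.

Relative to the uniform law, a user's first $n$ rewards on $\pi^*$ have density
$$\sum_{I\subseteq[n]}\mathbb E\big[(\pm\theta_u/\sqrt n)^{|I|}\big]\prod_{i\in I}r_i.$$
By Parseval's identity, the squared $L^2$ distance between the two densities is at most $4\sum_{d>m}\binom ndn^{-d}\le4^{-m}$. So we can couple the systems, with the same $\pi^*$, such that with probability $1-L2^{-m}$ they run identically until some user plays $\pi^*$ more than $n$ times.

Since $\Delta/\sqrt n\ge4\epsilon$, an $\epsilon$-optimal policy agrees with $\pi^*$ with frequency at least $3/4$ in system $(+)$ and at most $1/4$ in system $(-)$. A PAC algorithm achieves each with probability at least $0.95\cdot2/3>0.63$. Hence some user must play $\pi^*$ more than $n$ times with probability at least $0.2$. In particular $N>n$, which is the first claim.

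Now suppose that actions ignore rewards and that $N\le n\min(S,A)/(6m)$. By (1), except with probability $LS2^{-m}$, each user sees each context at most $n/m$ times. The plays are independent of $\pi^*$. Given the plays, a user's number of plays on $\pi^*$ is a sum over contexts of independent variables in $[0,n/m]$, with total mean $N/A\le n/6$. By (1), it reaches $n$ with probability at most $2^{-m}$. A union bound over users gives a contradiction. $\square$

### B.3 Full Proof of Theorem 4.1

The hypotheses give
$$K\ge\max(Nm,400),\qquad K=\Theta\big(A/(N^2m^4)\big),\qquad S\ge mN^2,\qquad\epsilon\le\Delta/4.$$
It therefore suffices to rule out a PAC algorithm when
$$LN^2\le\max(SK^{3/2},K^2)/100.\tag{6}$$
Write $\mathbb P_0$ and $\mathbb P_1$ for the null and planted systems. Fix the learner's random bits. All bounds below hold for every choice of them.

**Step 1: An extended transcript.** We record extra information that the learner does not see. Suppose a user plays entry $x$. Before the reward is drawn, we *compare* $x$ with each distinct entry $y\ne x$ that this user has played before, one at a time.

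- A comparison records whether $\ell(x)=\ell(y)$.
- If the labels are equal, both entries are *exposed*: we record their labels and whether they are linked.
- An unexposed entry that has taken part in $K/2$ comparisons, counted over all users, is exposed at once. We call this a *forced* exposure.

The transcript consists of these records together with all contexts, actions and rewards. It determines which plays of any one user lie in a common cluster.

Under $\mathbb P_0$, the likelihood of a user's rewards depends only on this pattern, because the $\xi_C$ are i.i.d. The likelihood of the recorded link statuses depends only on the recorded labels. Thus, at every step, the labeling is uniform among those consistent with the transcript. An unexposed entry has been ruled out from at most $K/2$ labels. So for every unexposed $x$ and every $j$,
$$\mathbb P_0\big(\ell(x)=j\mid\text{transcript so far, all other labels}\big)\le2/K.\tag{7}$$

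Call a play a *repeat* if the same user has already played an entry of the same cluster. Let $\mathcal G$ be the event that

- every cell $(s,1)$ has at most $m$ exposed entries, and
- every user has fewer than $m/4$ repeats.

This event is determined by the transcript. Steps 2–4 work under $\mathbb P_0$ and show that $\mathbb P_0(\mathcal G)\ge0.95$.

**Step 2: Few entries with label 1 are exposed.** There are at most $LN^2/2$ comparisons. By (7), a comparison involving an unexposed entry finds equal labels with probability at most $2/K$, and it then exposes at most two entries. There are at most $2LN^2/K$ forced exposures. So at most $4LN^2/K$ entries are exposed in expectation.

Let $F$ be the final number of exposed entries with label 1. The null system is invariant under permutations of the labels, so $\mathbb E_0F\le4LN^2/K^2$.

If $LN^2\le K^2/100$, then $F=0$ with probability at least $0.96$, and we skip to Step 4. Otherwise (6) gives $LN^2\le SK^{3/2}/100$, and $F\le S/\sqrt K$ with probability at least $0.96$.

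**Step 3: No cell $(s,1)$ has many exposed entries.** Put $n=K^{3/2}/N$, so that $n\ge\max(m,100LN/S)$. Let $\mathcal E$ be the event that $F\le S/\sqrt K$ and that each context arrives at most $n$ times. By Step 2 and (1), $\mathbb P_0(\mathcal E)\ge0.96-S2^{-m}$.

Fix $s$. Call a comparison *critical* if it is between an unexposed entry of context $s$ and an entry already exposed with label 1. For arrival $t$, with entry $x_t$ and context $s_t$, define:

- $Y_t$: the number of earlier plays by this user whose entries are exposed with label 1 when the arrival begins;
- $Z_t$: the number of earlier plays by this user in context $s$;
- $I_t$: the indicator that $x_t$ is exposed with label 1 when the arrival ends.

An earlier entry takes part in only one comparison during the arrival, so its status does not change before that comparison. The number of critical comparisons at arrival $t$ is therefore at most
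$$X_t=Y_t\mathbf 1[s_t=s]+Z_tI_t\le2N.$$

Let $F_t\le F$ count the entries exposed with label 1 before arrival $t$. The entry $x_t$ is one of them with conditional probability at most $F_t/S$. If instead $x_t$ is unexposed, then (7) applies. So the conditional mean of $X_t$ satisfies
$$\bar X_t\le Y_t/S+Z_t\,(F_t/S+2/K).$$
On $\mathcal E$, each entry is played at most $n$ times, so $\sum_tY_t\le NFn$. Also $\sum_tZ_t\le Nn$. Therefore, on $\mathcal E$,
$$\sum_t\bar X_t\le K^{3/2}(2F/S+2/K)\le3K.$$
By (1), the probability that $\mathcal E$ holds and there are at least $18K$ critical comparisons is at most $2^{-9K/N}\le2^{-m}$.

Suppose that $\mathcal E$ holds and there are fewer. Entries of context $s$ take part in comparisons at most $Nn=K^{3/2}$ times in total. Only three kinds of step can expose an entry of cell $(s,1)$, and (7) bounds the conditional probability that each does so.

| Step | Number, at most | Probability, at most |
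|---|---|---|
| Critical comparison | $18K$ | $2/K$ |
| Comparison of two unexposed entries, at least one in context $s$ | $K^{3/2}$ | $4/K^2$ |
| Forced exposure in context $s$ | $2\sqrt K$ | $2/K$ |

These conditional probabilities sum to at most $36+8/\sqrt K\le40\le m/12$. Each step exposes at most two entries. Applying (1) to the sequence of steps, the probability that $\mathcal E$ holds and cell $(s,1)$ has more than $m$ exposed entries is at most $2^{-m}+2^{-m/2}$. We take a union bound over $s$.

**Step 4: Few repeats.** Cluster $j$ meets context $s$ only if $q_{s,j}\ne0$, which has probability at most $1/(100N^2)$. By (1) and $S/N^2\ge m$, every cluster meets at most $S/N^2$ contexts, except with probability $K2^{-m}$.

Condition on such clusters. Whatever the learner does, a play can be a repeat only if its context meets one of the at most $N$ clusters that the user has played. This has conditional probability at most $1/N$. By (1), some user has $m/4$ or more repeats with probability at most $L2^{-m/4}$.

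Summing the failure probabilities in Steps 2–4 gives $\mathbb P_0(\mathcal G)\ge0.95$ when $C_0$ is large.

**Step 5: The two systems agree on $\mathcal G$.** Fix a labeling $\ell$ and a complete transcript $\mathcal T\in\mathcal G$ consistent with it. We claim that $\mathbb P_0(\ell,\mathcal T)=\mathbb P_1(\ell,\mathcal T)$. Labels, contexts and actions contribute the same factors in both systems.

Fix any link statuses consistent with $\mathcal T$. The likelihood of the rewards is then a product over users. For one user with rewards $r_i$, let $I_C$ be the set of its plays in cluster $C$, and define
$$f(\lambda,t)=\prod_{i\in I_1}\frac{1+r_it}2\ \prod_{C\ne1}\mathbb E_{\xi_C}\prod_{i\in I_C}\frac{1+r_i\lambda\xi_C}2.$$
This user's null and planted likelihoods are the left and right sides of the identity in Lemma 4.2(b).

A cluster $C\ne1$ with $|I_C|=1$ contributes the constant $1/2$. Clusters played at least twice account for at most twice as many plays as there are repeats. So $f$ has total degree at most $m/2+1\le m$, and the two likelihoods are equal. By Step 1, their common value depends only on $\mathcal T$.

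It remains to sum over the link statuses. A cell with $i$ exposed linked entries and $i'$ exposed unlinked entries contributes $\mathbb E[q^i(1-q)^{i'}]$. Only the cells $(s,1)$ differ between the systems, and for them $i+i'\le m$. Lemma 4.2(a) now proves the claim.

**Step 6: The learner fails.** For the output policy $\hat\pi$, let
$$W=\frac1S\sum_{s,a}\hat\pi(a\mid s)\,\mathbf 1[\ell(s,a)=1].$$
By symmetry, $\mathbb E_0W=1/K$, so $\mathbb P_0(W\ge1/4)\le0.01$. Step 5 gives
$$\mathbb P_1(W<1/4)\ge\mathbb P_0(\mathcal G,\ W<1/4)\ge0.94.$$
On this event the value of $\hat\pi$ in the planted system is less than $\Delta/4$.

In the planted system, a context misses cluster 1 with probability at most
$$b+(1-\delta/K)^A\le0.01+e^{-5}<0.02.$$
So with probability at least $0.96$, cluster 1 meets at least half of the contexts and the optimal value is at least $\Delta/2$. With probability at least $0.95$, at most $\alpha L$ users are adversarial.

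Thus, with probability at least $0.85$, the planted system belongs to our model and the output loses more than $\Delta/4\ge\epsilon$. This remains true after averaging over the learner's random bits. For a PAC algorithm that probability is at most $1/3$, a contradiction. $\square$

## Appendix C. Deferred Details for Section 5

### C.1 Reduction to (3)

Duplicate actions until $A=Q^2$, where $Q=\lceil\sqrt A\rceil$. Let $S_0=\max(S,\lceil Qm/\eta^3\rceil)$ and observe $8S_0m$ contexts. By the Chernoff bound, their empirical law satisfies $\nu(s)\le2\hat\nu(s)+1/S_0$ for all $s$.

Replace $s$ by $\lceil2S_0\hat\nu(s)\rceil+1$ copies, and send each later arrival of $s$ to a uniform copy. Every copy has probability at most $1/S_0$, and there are at most $4S_0$ copies. Add contexts of probability zero until there are exactly $4S_0$. Now (3) holds.

The optimal value is unchanged. A policy for the new instance is a randomized policy of the same value for the old one. The new value of $SA^{3/2}$ is at most $(m/\epsilon)^{O(1)}$ times the old value of $SA^{3/2}+A^2$. We keep the old $m$, which still dominates all the logarithms involved.

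### C.2 Estimating Inner Products

**Lemma C.1.** *Let $\mathcal P$ be a family of pairs $(X,Y)$ of nonempty sets of entries. Consider a probing rule that ignores rewards. Suppose that whenever $(X,Y)\in\mathcal P$ and $(x,y)\in X\times Y$, the rule plays $(x,y)$ with a known probability $p(x,y)\ge p_0$, given the two contexts. Then*
$$O\left(\frac{S^2(\log|\mathcal P|+m)}{p_0\,\eta^2\,\min_{\mathcal P}|X||Y|}+\frac{SAm}{\eta^2}\right)$$
*probes suffice to estimate every $\langle v_X,v_Y\rangle$ within $\eta$.*

*Proof.* Let $\phi_u(X)$ be the average of $\phi_u$ over $X$. For a probe of user $u$, the statistic
$$Z=\frac{S^2\,rr'\,\mathbf 1[x\in X,\ y\in Y]}{16\,|X||Y|\,p(x,y)}$$
has mean $\phi_u(X)\phi_u(Y)$. Also $\mathbb E|Z|\le1$ by (3). So (2) and a union bound estimate every $\mathbb E_U[\phi_u(X)\phi_u(Y)]$ within $\eta/4$, using the first term of the bound.

Under uniform actions, the statistic $\frac{SA}4r\mathbf 1[x\text{ is played}]$ has mean $\phi_u(x)$. By (2), a further $O(SAm/\eta^2)$ arrivals estimate every $\mathbb E_U\phi_u(x)$ within $\eta/4$. Finally,
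$$\langle v_X,v_Y\rangle=\mathbb E_U[\phi_u(X)\phi_u(Y)]-\mathbb E_U\phi_u(X)\,\mathbb E_U\phi_u(Y).\qquad\square$$

### C.3 Proof of Theorem 5.1

Note that $\gamma<1/2000$, and that $k\ge\gamma S/(4Q)\ge100m/\eta^2$ by (3).

**Seeds overlap little.** Distinct $T,T'\in\mathcal F$ satisfy $\langle v_T,v_{T'}\rangle\le\gamma^2/100$. Suppose $\langle v_x,v_T\rangle\ge\gamma/6$ for $d$ members $T$ of $\mathcal F$. Summing over those members,
$$d^2\gamma^2/36\le\Big\|\sum v_T\Big\|^2\le d+d^2\gamma^2/100,\qquad\text{so}\qquad d\le60/\gamma^2.\tag{8}$$

In any seed $T$, fewer than $\eta k$ entries have $\langle v_x,v_T\rangle<\gamma/4$. Otherwise they would form a set $X$ with $\hat C(X,T)<\gamma/4+\eta<\gamma/3$. Together with (8), this gives $|\mathcal F|\le60SA/\gamma^2$.

Pruning keeps every entry with $\langle v_x,v_T\rangle\ge\gamma/4$, and keeps only entries with $\langle v_x,v_T\rangle\ge\gamma/6$. Hence
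$$|\tilde T|\ge(1-\eta)k,\qquad\|v_{\tilde T}-v_T\|\le2\eta,$$
and each entry lies in at most $60/\gamma^2$ pruned seeds. Each context therefore meets at most $60Q/\gamma^2$ pruned seeds. By (1), it meets at most $360m/\gamma^2$ of any one color.

**Number of probes.** Apply Lemma C.1 to each step of Algorithm 2.

- In step 1, $p_0=1/A$, $|X||Y|\ge\eta k^2$ and $\log|\mathcal P|=O(km)$.
- In steps 2–4, $p_0\ge\gamma^2/(360mA)$, $|X||Y|\ge k/2$ and $\log|\mathcal P|=O(m)$.

Each step thus uses $(m/\epsilon)^{O(1)}S^2A/k=(m/\epsilon)^{O(1)}SA^{3/2}$ probes. Since $|U|\ge L/2$, one call to Search takes $(m/\epsilon)^{O(1)}(1+SA^{3/2}/L)$ rounds.

**A useful seed exists.** Suppose a policy $\pi$ has $\mathrm{Var}_U(\pi)\ge\tau_0$. For $G\subseteq\pi$, put
$$w_G=\frac1S\sum_{x\in G}v_x,\qquad\Psi(G)=\|w_G\|^2-\gamma|G|/S.$$
By (4), $\|w_\pi\|^2\ge2\gamma$, so $\Psi(\pi)\ge\gamma$. Let $G$ maximize $\Psi$. Since $\|w_G\|\le|G|/S$, we have $|G|\ge\gamma S$. Removing an entry $x\in G$ cannot increase $\Psi$, so
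$$-\frac2S\langle v_x,w_G\rangle+\frac{\|v_x\|^2}{S^2}+\frac\gamma S\le0.$$
It follows that $\langle v_x,v_G\rangle\ge\langle v_x,w_G\rangle\ge\gamma/2$ for all $x\in G$.

Each entry of $G$ lies in $R$ independently with probability $1/Q$, so $|G\cap R|\ge k$ by the Chernoff bound. Let $T^*$ be a uniform $k$-subset of $G\cap R$. By symmetry it is a uniform $k$-subset of $G$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). Applied to each of the $|U|$ coordinates, which lie in $[-2,2]$, it gives $\|v_{T^*}-v_G\|\le\eta$.

Every $X\subseteq T^*$ with $|X|\ge\eta k$ now has $\hat C(X,T^*)\ge\gamma/2-2\eta\ge\gamma/3$, so $T^*$ is a seed. Either it was added to $\mathcal F$ or an earlier member blocked it. In both cases some $T\in\mathcal F$ has $\hat C(T,T^*)>\gamma^2/200$. For this $T$,
$$\langle v_{\tilde T},v_G\rangle\ge\gamma^2/200-4\eta\ge\gamma^2/400.\tag{9}$$

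**Screening and extension.** For each pruned seed, define
$$h(\tilde T)=\frac1S\sum_s\max_a\,\langle v_{(s,a)},v_{\tilde T}\rangle_+.$$
The seed in (9) has $h(\tilde T)\ge\frac{|G|}S\langle v_G,v_{\tilde T}\rangle\ge\gamma^3/400$.

The colors are drawn after the pruned seeds are fixed. Apply (2) to the colors of the contexts, with $n=S$ and $B=Q$. It shows that every score in step 3, computed with exact inner products, is within $\eta$ of $h(\tilde T)$. It also shows that each color has at most $2S/Q$ contexts, so using estimated inner products changes a score by at most $2\eta$. The selected seed therefore has $h(\tilde T)\ge\gamma^3/400-6\eta$.

The partial policy $\pi'$ returned in step 4 satisfies
$$\Big\|\frac1S\sum_{x\in\pi'}v_x\Big\|\ge\frac1S\sum_{x\in\pi'}\langle v_x,v_{\tilde T}\rangle\ge h(\tilde T)-2\eta\ge\frac{\gamma^3}{800}.$$
By (4), $\mathrm{Var}_U(\pi')\ge\gamma^6/40000=\tau$.

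Search thus satisfies the hypothesis of Lemma 3.2, so Algorithm 1 is PAC and makes $(m/\epsilon)^{O(1)}$ calls. Multiplying by the rounds per call, adding the rounds outside the calls, and undoing the reduction of Appendix C.1 proves the theorem. $\square$
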